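# A Short Proof of the Preservation of Concavity and Supermodularity under Two Non-negative Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Hu and He showed that maximizing a concave supermodular function over a closed convex sublattice, subject to two linear equations with non-negative coefficients, gives a concave supermodular value function on a convex sublattice. This note gives a simpler proof, consisting of two moves along line segments inside one convex set. It needs neither a closed domain nor optimal solutions, only a finite value function. Their statement also asserts that the parameter set is closed, and we show that this clause is false. The same two moves preserve supermodularity when the supermodular objective is only concave in every $n-1$ of its $n$ variables.

**Key words:** Supermodularity, concavity, value function, non-lattice constraints

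## 1. Introduction

Maximization preserves supermodularity when the feasible pairs of parameters and decisions form a sublattice (Topkis 1998, Theorem 2.7.6). Linear resource constraints usually violate this condition. Chen et al. (2013) found an important case in which it is not needed. They consider

$$f(x)=\sup\{g(y): Ay=x,\ y\in D\},\qquad x\in S=\{Ay:y\in D\}, \tag{1}$$

where $A$ is a non-negative $2\times n$ matrix, $D\subseteq\mathbb R^n$ and $g:D\to\mathbb R$. They assume that the supremum is attained. Throughout this note we assume only that it is finite on $S$. According to their Theorem 1, if $D$ is a closed convex sublattice and $g$ is concave and supermodular, then $S$ and $f$ inherit these properties. (Statement numbers and comments refer to the manuscript version listed in the references.)

The purpose of this note is to simplify the proof. Given two decisions, we look at all ways of splitting their sum into two decisions without lowering the total objective value. These splittings form a convex set. Inside it we adjust the first constraint and then the second. This treats $S$ and $f$, and the meet and the join, all at once. We obtain every conclusion of the theorem except closedness of $S$, which is false under its hypotheses (Example 1).

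The closest earlier argument, and the simplest one known to us, is that of Chen et al. (2013). We keep its starting point, the meet and join of two decisions, and compare the proofs in Remark 1. Two other ingredients have precedents. Our first move, from the meet toward one decision until a linear constraint is met, is the device behind the flexible set order of Quah (2007), who also used concavity in all but one variable. Replacing two feasible points by two others with the same sum underlies the additive mostly-sublattices of Chen et al. (2021) and the parallelogram property of Dziewulski and Quah (2021). To apply a criterion of that kind to (1), one must still produce the new pair. Our contribution is a short construction that produces the pair and verifies it in the same step. No result of these papers is used.

Section 2 contains the proof and the counterexample to closedness. Section 3 applies the argument to objectives that need not be concave, and Section 4 concludes.

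We write $A_1,A_2$ for the rows of $A$. Vectors are ordered componentwise, and $\wedge,\vee$ denote the componentwise minimum and maximum, so that $(y\wedge\tilde y)+(y\vee\tilde y)=y+\tilde y$. A *sublattice* is a set closed under both operations. A function $g$ on a sublattice is *supermodular* if $g(y\wedge\tilde y)+g(y\vee\tilde y)\ge g(y)+g(\tilde y)$ for all $y,\tilde y$ in it. We set $g=-\infty$ outside $D$.

## 2. Main results

**Theorem 1.** *Let $A$ in (1) be a non-negative $2\times n$ matrix and let $D$ be a convex sublattice. Then $S$ is a convex sublattice. If $g$ is concave and supermodular on $D$ and $f$ is finite on $S$, then $f$ is concave and supermodular on $S$.*

*Proof.* For the assertion about $S$ alone, take $g=0$ on $D$. Let $y,\tilde y\in D$, $x=Ay$ and $\tilde x=A\tilde y$, labelled so that $x_1\le\tilde x_1$. The set

$$K=\{z:\ g(z)+g(y+\tilde y-z)\ge g(y)+g(\tilde y)\}$$

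is convex because $g$ is concave. It contains $y$, $\tilde y$ and, by supermodularity, $y\wedge\tilde y$.

*First move.* Since $A_1(y\wedge\tilde y)\le x_1\le A_1\tilde y$, the segment from $y\wedge\tilde y$ to $\tilde y$ contains a point $w\in K$ with $A_1w=x_1$. As $w\le\tilde y$, we have $A_2w\le\tilde x_2$.

*Second move.* Along the segment from $y$ to $w$, the value of $A_1$ stays at $x_1$, while that of $A_2$ starts at $x_2$ and ends at or below $\tilde x_2$. So this segment contains a point $z\in K$ with $Az=(x_1,\min\{x_2,\tilde x_2\})=x\wedge\tilde x$.

Then $A(y+\tilde y-z)=x\vee\tilde x$. Since $z\in K$, both $z$ and $y+\tilde y-z$ lie in $D$. Hence $S$ is a sublattice and

$$f(x\wedge\tilde x)+f(x\vee\tilde x)\ge g(y)+g(\tilde y). \tag{2}$$

Also, for $0\le\lambda\le1$, the point $\lambda y+(1-\lambda)\tilde y$ is feasible for $\lambda x+(1-\lambda)\tilde x$. Hence $S$ is convex and

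$$f(\lambda x+(1-\lambda)\tilde x)\ge\lambda g(y)+(1-\lambda)g(\tilde y). \tag{3}$$

Take suprema in (2) and (3) over all $y$ feasible for $x$ and all $\tilde y$ feasible for $\tilde x$. ∎

**Remark 1.** Chen et al. (2013) first obtain concavity of $f$ from convex analysis. With the help of a figure, they place $x\wedge\tilde x$ in the triangle with vertices $A(y\wedge\tilde y)$, $x$ and $\tilde x$. They then transfer its three barycentric weights to a second triangle for $x\vee\tilde x$, add two Jensen inequalities for $f$, and combine the sum with the supermodular inequality for $g$.

The underlying geometry here is the same, since $z$ lies in the triangle with vertices $y\wedge\tilde y$, $y$ and $\tilde y$. The saving is in what has to be checked. The set $K$ removes the weights, the second triangle and the combination of inequalities. The two moves replace the figure by the fact that an affine function on a segment takes all intermediate values. Concavity of $f$ plays no part in the proof of (2), and Section 3 takes advantage of this.

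The remaining clause of the original statement says that $S$ is closed when $D$ is. It can fail even when the objective is linear and every parameter has a unique optimal solution.

**Example 1 (closedness).** Let

$$D=\{y\in\mathbb R^3: y_1\ge e^{y_3}\},\qquad Ay=(y_1,y_2),\qquad g(y)=y_3.$$

The exponential function is continuous, convex and increasing, so $D$ is a closed convex sublattice. For every $x\in S$, problem (1) has the unique optimal solution $(x_1,x_2,\log x_1)$. However, $S=(0,\infty)\times\mathbb R$ is not closed.

**Remark 2.** Standard extra assumptions restore the clause. A linear image of a polyhedron is a polyhedron (Rockafellar 1970, Theorem 19.3). The image under $A$ of a closed convex set is closed if no non-zero recession direction $r$ of the set satisfies $Ar=0$ (ibid., Theorem 9.1). In particular, $S$ is closed when $D$ is polyhedral or compact.

## 3. Applications

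The points $w$ and $z$ are constructed from $A$, $y$ and $\tilde y$ alone. To obtain (2), it is therefore enough that the two segments lie in $K$, whether or not $K$ is convex. We give two such settings, keeping the notation of the proof of Theorem 1.

### 3.1. A parameter that is also a variable of the objective

The following is Proposition 1 of Chen et al. (2013). It needs only the second move.

**Proposition 1.** *In (1), let $A$ be non-negative with $A_1y=y_1$, let $g$ be supermodular on the sublattice $D$, and let $f$ be finite on $S$. Suppose that each slice $\{y\in D:y_1=c\}$ is convex and that $g$ is concave on it. Then $S$ is a sublattice and $f$ is supermodular. Moreover, each slice $\{x\in S:x_1=c\}$ is convex and $f$ is concave on it.*

*Proof.* Since $y_1\le\tilde y_1$, we may take $w=y\wedge\tilde y\in K$. As $z$ runs from $y$ to $w$ within one slice of $D$, the point $y+\tilde y-z$ runs from $\tilde y$ to $y\vee\tilde y$, also within one slice. Thus $g(z)+g(y+\tilde y-z)$ is concave along this segment, and the segment lies in $K$. The second move now gives the sublattice property and (2). The argument for (3) applies whenever $x_1=\tilde x_1$. Take suprema as before. ∎

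### 3.2. Partially concave objectives

Call $g$ *partially concave* if it is concave on $\{y\in D:y_i=c\}$ for every $i$ and $c$, that is, concave in every $n-1$ of its variables. Chen et al. (2013, Example 3) show that concavity in each single variable does not suffice to preserve supermodularity. Partial concavity does.

**Proposition 2.** *In (1), let $A$ be non-negative, let $D$ be a convex sublattice, and let $f$ be finite on $S$. If $g$ is supermodular and partially concave on $D$, then $f$ is supermodular on $S$.*

*Proof.* By Theorem 1, $S$ is a sublattice. The supermodular inequality is trivial for comparable $x,\tilde x$, so suppose they are incomparable. Because $A$ is non-negative, $y$ and $\tilde y$ are then incomparable too. Put $m=y\wedge\tilde y$, $u=y-m$ and $v=\tilde y-m$. Each of $u$ and $v$ has a zero component.

The parallelogram $P=\{m+su+tv:0\le s,t\le1\}$ has vertices $m,y,\tilde y,y\vee\tilde y$, so it lies in $D$. By partial concavity,

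$$H(s,t)=g(m+su+tv)+g\big(m+(1-s)u+(1-t)v\big)$$

is concave in $s$ and in $t$ separately. By supermodularity, $H\ge g(y)+g(\tilde y)$ at the four corners of $[0,1]^2$. The inequality extends to the edges $t=0$ and $t=1$, and then to the whole square. Since $y+\tilde y=2m+u+v$, this means $P\subseteq K$. Both moves stay in $P$, so (2) holds. Take suprema. ∎

The next two examples show that Proposition 2 covers non-concave value functions and that $n-1$ cannot be lowered. Both objectives are supermodular, being continuous on the non-negative orthant with non-negative mixed partial derivatives in its interior. We also use the standard fact that a product of powers of the variables is concave on the orthant if the exponents are non-negative and sum to at most one.

**Example 2 (increasing returns).** Let $D=\mathbb R^3_+$, $g(y)=\sqrt{y_1y_2y_3}$ and $Ay=(y_1+y_3,\ y_2+y_3)$. The objective is partially concave and the feasible sets are compact, so $f$ is finite and supermodular. But $f(\tau,\tau)=\tau^{3/2}f(1,1)$ with $f(1,1)>0$, so $f$ is not concave.

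**Example 3 (concavity in every $n-2$ variables).** For $n\ge3$, let

$$D=\mathbb R^n_+,\qquad g(y)=(y_1\cdots y_{n-1})^{1/(n-2)},\qquad Ay=(y_1+\dots+y_n,\ y_n).$$

The objective is concave in every $n-2$ variables. By the inequality of arithmetic and geometric means, $f(x)=c\,(x_1-x_2)^r$ for $x_1\ge x_2\ge0$, where $r=(n-1)/(n-2)>1$ and $c=(n-1)^{-r}$. Therefore

$$f(1,0)+f(2,1)=2c<2^rc=f(1,1)+f(2,0),$$

and $f$ is not supermodular.

## 4. Conclusion

Apart from its closedness clause, which needs an extra hypothesis, the theorem of Chen, Hu and He follows from the convexity of one set and two one-dimensional interpolations. The argument does not pass through concavity of the value function, so its supermodularity conclusion extends to partially concave supermodular objectives.

The proof also shows where the number of constraints enters. Two decisions, their meet and their join lie in a plane. This leaves two degrees of freedom, and each constraint uses one.
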